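# The Complexity of Scheduling a Proportionate Flexible Flow Shop of Batching Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proportionate flexible flow shop of batching machines (PFFB), identical jobs with release dates pass through $s$ stages of identical parallel batching machines. We determine the offline complexity of this model for every $s$ and for four objectives: makespan, total completion time, maximum flow time and total flow time. The numbers of machines are part of the input. With one stage, all four objectives can be minimized in polynomial time. With two stages, this remains true for the makespan, while the other three problems are strongly NP-hard. With three or more stages, all four are strongly NP-hard. If $s$ is part of the input, all four problems are strongly NP-hard even with one machine per stage and without release dates, which answers a question left open by Hertrich, Weiß, Ackermann, Heydrich and Krumke.

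## 1 Introduction

Some production lines treat all orders alike and process several of them at once at each step. Hertrich et al. (2022) study such lines with a view to the manufacturing of individualized drugs. They show that a simple online rule stays within a factor of two of an optimal schedule. Whether an optimal schedule can be found efficiently when all orders are known has remained open. The usual hardness proofs for flow shops do not help, since they encode the input in differences between jobs.

Formally, jobs $J_1,\dots,J_n$ with release dates $r_j\ge 0$ visit stages $S_1,\dots,S_s$ in this order. Stage $S_i$ has $m_i$ identical machines. A machine of $S_i$ processes a *batch* of at most $b_i$ jobs in $p_i>0$ time units, without interruption. The jobs of a batch start together, after all of them have been released and have left the previous stage. All data are integers, and the jobs are listed individually in the input. This model is called a *PFFB*, and a *PFB* if $m_i=1$ for all $i$.

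Let $c_{ij}$ be the completion time of $J_j$ at $S_i$, and put $C_j=c_{sj}$ and $F_j=C_j-r_j$. We consider

$$FFs\mid r_j,\ p_{ij}=p_i,\ p\text{-batch},\ b_i\mid f,\qquad f\in\Big\{C_{\max},\ \sum C_j,\ F_{\max},\ \sum F_j\Big\}.$$

The two sum objectives differ by a constant and therefore have the same complexity. We write $P=p_1+\dots+p_s$, and $\mathbf 1[\cdot]$ for the indicator of a condition.

The following example shows how two stages can express a logical constraint.

**Example 1.** Let $s=2$ and $p_1=70$. Suppose that machines of $S_1$ start batches at times 10 and 21, and machines of $S_2$ at times 90 and 101. A job released at time 11 narrowly misses a batch at both stages and waits 20 time units in total. It waits at most 19 time units if 10 is replaced by 11, or 21 by 20, or 90 by 91, or 101 by 100. A bound on the flow time of this job thus acts as a disjunction of four conditions on start times.

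### 1.1 Our Results

Table 1 gives the classification. Its hardness results for fixed $s$ use release dates and numbers of machines that are part of the input.

| objective | $s=1$ | $s=2$ | fixed $s\ge3$ | $s$ in the input, all $m_i=1$, all $r_j=0$ |
|---|---|---|---|---|
| $C_{\max}$ | polynomial (Prop. 2) | polynomial (Prop. 2) | **hard (Thm. 9)** | **hard (Thm. 13)** |
| $F_{\max}$ | polynomial (Prop. 2) | **hard (Thm. 8)** | **hard (Thm. 8)** | **hard (Thm. 13)** |
| $\sum C_j$, $\sum F_j$ | polynomial (Thm. 3) | **hard (Thm. 6)** | **hard (Thm. 6)** | **hard (Thm. 13)** |

**Table 1.** Complexity of scheduling a PFFB. "Hard" means strongly NP-hard. Proposition 2 is a direct consequence of Condotta et al. (2010).

PFBs can be scheduled in polynomial time for every fixed $s$ (Hertrich et al. 2020). Table 1 shows that this does not extend to parallel machines unless P = NP, and it identifies the number of stages at which each objective becomes hard. For $C_{\max}$ and $F_{\max}$, our reductions for fixed $s$ need only constant batch capacities. They also show that, for three stages, it is NP-hard to decide whether the makespan bound of Hertrich et al. (2022) is attained.

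The last column settles the case of PFBs with arbitrarily many stages. Here the jobs are indistinguishable, and the whole input of the reduction is encoded in the machines.

### 1.2 Overview of this Paper

Section 2 reviews related work, and Section 3 treats the polynomial cases. Section 4 shows how fully loaded parallel machines can store a decision. We apply this to the sum objectives in Section 5, and to maximum flow time and makespan in Section 6. Section 7 uses a different construction for PFBs. Section 8 concludes.

## 2 Literature

For two-machine PFBs, polynomial algorithms were given by Ahmadi et al. (1992) and, for the makespan with release dates, by Sung and Yoon (1997). Sung et al. (2000) considered arbitrarily many machines without release dates and proposed heuristics. Hertrich et al. (2020) found a dynamic program that is polynomial for each fixed number of machines.

The work closest to ours is Hertrich et al. (2022), which studies PFFBs online and proves that the Never-Wait algorithm is 2-competitive for our four objectives. It lists the complexity of PFBs with $s$ in the input as open. We use its result that, for each of the four objectives, some optimal schedule processes the jobs in order of release dates at every stage. We know of no published hardness result for PFBs or PFFBs with these objectives.

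A single batching machine with equal processing times was treated by Baptiste (2000). For parallel batching machines, Condotta et al. (2010) minimize the maximum lateness in polynomial time. We know of no reference for the total completion time with the number of machines in the input, so we include a proof. It describes a schedule by cumulative numbers of starts, as Dürr and Hurand (2011) do for equal-length jobs without batching.

Hardness is known when jobs differ by more than their release dates. This includes two batching machines with job-dependent processing times (Potts et al. 2001), sequences of locks with ships of different speeds or directions (Passchyn and Spieksma 2019), and bidirectional traffic on a path (Disser et al. 2015). Our reductions share with the last two papers the general idea of representing the choice at a vertex by the timing of operations.

## 3 Polynomially Solvable Cases

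Condotta et al. (2010) show that the maximum lateness can be minimized in polynomial time on any number of identical batching machines with bounded capacity, release dates and equal processing times. This has the following consequence.

**Proposition 2.** *In a PFFB, $F_{\max}$ can be minimized in polynomial time if $s=1$, and $C_{\max}$ if $s\le2$.*

*Proof.* For $s=1$, use the due dates $r_j$ and $0$, respectively. For $s=2$, index the jobs by release date and put $t_j=\lceil (n-j+1)/(m_2b_2)\rceil p_2$. Some optimal schedule processes the jobs in this order. In it, $J_j,\dots,J_n$ start at $S_2$ no earlier than $c_{1j}$, so $C_{\max}\ge\max_j(c_{1j}+t_j)$.

Conversely, take any schedule for $S_1$ and let $C=\max_j(c_{1j}+t_j)$. Starting $J_j$ at $S_2$ at time $C-t_j$ is feasible and gives makespan $C$. It therefore suffices to minimize the maximum lateness at $S_1$ for the due dates $-t_j$. ∎

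For the sum objectives we use a result of Hochbaum and Naor (1994). Consider an integer linear program with bounded variables in which every constraint has the form $\alpha x-\beta y\ge\gamma$ with $\alpha,\beta\ge0$. Such a program can be solved in time polynomial in its size and the ranges of its variables.

**Theorem 3.** *In a PFFB with one stage, $\sum C_j$ and $\sum F_j$ can be minimized in polynomial time.*

*Proof.* Drop the stage index and assume $b\le n$. By shifting batches to the left, we may restrict start times to the numbers $r_j+\ell p$ with $0\le\ell<n$. Denote them by $\tau_1<\dots<\tau_K$.

Let $a_k$ be the number of jobs released by $\tau_k$, let $N_k\in\{0,\dots,n\}$ be the number of batches started by $\tau_k$, and put $a_0=N_0=0$. We allow empty batches in this proof. The batches fit on $m$ machines exactly if

$$N_{k-1}\le N_k,\qquad N_k-N_{\ell-1}\le m\quad\text{whenever } 1\le\ell\le k \text{ and } \tau_k-\tau_\ell<p. \tag{1}$$

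For sufficiency, assign the batches to the machines cyclically in order of start time.

Given the batches, it is optimal to fill each one as far as possible. The number of jobs started by $\tau_k$ then satisfies $D_k=\min\{a_k,\ D_{k-1}+b(N_k-N_{k-1})\}$ with $D_0=0$. Hence

$$D_k=bN_k-\max_{0\le\ell\le k}(bN_\ell-a_\ell).$$

We need $D_K=n$, and then the start times of the jobs add up to $n\tau_K-\sum_{k=1}^{K-1}(\tau_{k+1}-\tau_k)D_k$.

Introduce variables $Y_k\in\{0,\dots,n^2\}$ for the maxima. The problem becomes that of maximizing $\sum_{k=1}^{K-1}(\tau_{k+1}-\tau_k)(bN_k-Y_k)$ subject to (1) and

$$Y_k-bN_\ell\ge-a_\ell\quad(0\le\ell\le k),\qquad bN_K-Y_K\ge n.$$

This program has the required form. ∎

## 4 Positions and Timetables

The *position* of $J_j$ at $S_i$ is $x_{ij}=c_{ij}-(p_1+\dots+p_i)$, that is, its release date plus the time it has waited so far. The jobs of a batch have the same position, which we call the position of the batch. A schedule that respects the batch capacities is feasible exactly if

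- $r_j\le x_{1j}\le\dots\le x_{sj}$ for all $j$, and
- the positions of any two batches on one machine of $S_i$ differ by at least $p_i$.

Moreover, $C_j=x_{sj}+P$. Rounding all positions down preserves feasibility, so we assume that they are integers.

Appending a stage with $n$ machines and processing time 1 adds a constant to the optimal value. Hardness for $s$ stages therefore carries over to every larger number of stages.

**Definition 4.** A *slotted instance* is built from positive integers $L,h_1,h_2,R$ and two sets $\mathcal A,\mathcal B$ of *teams*, whose sizes $q_1,q_2$ are coprime. We identify these sets with the residues modulo $q_1$ and $q_2$. The first two stages have

$$m_i=h_iq_i,\qquad p_i=q_iL\qquad(i=1,2).$$

*Slot* $\sigma=0,1,\dots$ consists of the positions $\sigma L+o$ with *offset* $o\in\{0,\dots,L-1\}$. It belongs to the pair of teams $(\sigma\bmod q_1,\ \sigma\bmod q_2)$. The offsets of the release dates in a slot form its *pattern*. Every pattern has more than $(h_i-1)b_i$ jobs, for both $i=1$ and $i=2$.

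The slots are grouped into *cycles* of $q_1q_2$ consecutive slots, so each pair of teams has one slot per cycle. The instance consists of $R$ identical *rounds*, each made up of one or more cycles.

A schedule is *confined* if $x_{1j}$ and $x_{2j}$ lie in the same slot as $r_j$, for every job. A *timetable* specifies offsets

$$u_A^1\le\dots\le u_A^{h_1}\quad(A\in\mathcal A),\qquad v_B^1\le\dots\le v_B^{h_2}\quad(B\in\mathcal B).$$

A *routing* of a slot of $(A,B)$ gives each of its jobs a *route* $(\ell,\ell')$ such that

$$\text{release offset}\ \le\ u_A^\ell\ \le\ v_B^{\ell'},$$

with at most $b_1$ jobs for each $\ell$ and at most $b_2$ jobs for each $\ell'$. A round of a confined schedule *follows a timetable* if the batches in each of its slots have the offsets specified for that pair of teams. The schedule then defines a routing of each of these slots.

**Lemma 5.** *Consider a slotted instance.*

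*(a) A timetable with a routing of every slot yields a feasible confined schedule of the first two stages with the specified offsets.*

*(b) If a confined schedule uses at most $\lambda$ different offsets in the first two stages, then all but at most $(m_1+m_2)(\lambda-1)$ of its rounds follow a timetable.*

*Proof.* (a) Give each team $h_i$ machines of its stage. The $\ell$-th machine processes the $\ell$-th batch in every slot of the team. Its consecutive positions differ by $q_iL=p_i$. Empty batches are omitted.

(b) Every slot contains at least $h_i$ batches of $S_i$. Any $q_i$ consecutive slots contain at most one batch per machine, and so at most $h_iq_i$ batches. Consequently, every slot contains exactly $h_i$ batches, and every machine is used exactly once in any $q_i$ consecutive slots.

Thus each machine works in exactly the slots of one team. As $p_i=q_iL$, its offset cannot decrease from one of these slots to the next, so it changes at most $\lambda-1$ times. A round in which no machine uses two different offsets follows a timetable. ∎

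## 5 Total Completion and Flow Time for Two Stages

In the *three-terminal cut* problem, we are given a simple graph $(V,E)$, terminals $z_0,z_1,z_2\in V$ and an integer $0\le\kappa\le|E|$. We ask for labels $t_B\in\{0,1,2\}$, $B\in V$, such that $z_i$ has label $i$ and at most $\kappa$ edges are *cut*, that is, have different labels at their ends. This problem is NP-complete (Dahlhaus et al. 1994).

In the reduction, each vertex has a team at both stages. Their common slot makes the two teams agree on an offset, which is the label of the vertex. A cut edge causes a missed connection between the stages.

**Theorem 6.** *Minimizing $\sum C_j$ or $\sum F_j$ in a PFFB with two stages and release dates is strongly NP-hard.*

*Proof.* Let $\Lambda_B\subseteq\{0,1,2\}$ be the set of labels allowed at vertex $B$. Put

$$q=|V|+1,\qquad T=4q^2,\qquad \gamma=T^3,\qquad b=\gamma\big((T-1)(T-2)-1\big),$$

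$$W_0=q\gamma,\qquad W_1=q\gamma(T-1),\qquad W_2=q\gamma(2T-1).$$

Then $0<W_0<W_1<W_2\le b$ and

$$(T-t)(qb+W_t)=G:=q\gamma\,T(T-1)(T-2)\qquad(t=0,1,2). \tag{2}$$

We build a slotted instance with $\mathcal B=V$ and $\mathcal A=V\cup\{A_0\}$, where $A_0$ is a new isolated vertex. Let $b_1=b$, $b_2=2b$, $h_1=3$ and $h_2=2$. A round consists of one cycle.

Every pattern has $2b+1$ jobs. There are $b$ *early* jobs with offset 0, and between 1 and $b$ *middle* jobs with offsets in $\{0,1,2\}$. The remaining jobs, of which there is at least one, have offset $T$. Let $w_{AB}(t)$ be the number of middle jobs released by offset $t$ in the slot of $(A,B)$.

- If $A=B$, the middle jobs are released at the offsets in $\Lambda_B$, such that $w_{BB}(t)=W_t$ for all $t\in\Lambda_B$.
- If $A\ne B$, the middle jobs are released at offset 0. There are $T$ of them if $AB\in E$, and one otherwise.

Finally, put

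$$\Phi=q_1q_2(2b+1)T,\qquad \Gamma=|V|G+T(T-2)(2|E|-\kappa),\qquad\theta=\Phi-\Gamma,$$

$$R=3(m_1+m_2)(\Phi+1)+1,\qquad L=R\Phi+1.$$

All these numbers are polynomially bounded in $|V|$. The *cost* of a job released in slot $\sigma$ is $x_{2j}-\sigma L\ge0$. The total cost differs from $\sum C_j$ by a constant. We claim that total cost at most $R\theta$ is possible exactly if the required labels exist.

For offsets $u=(u_A)_{A\in\mathcal A}$ and $v=(v_B)_{B\in\mathcal B}$ in $\{0,1,2,T\}$, define

$$g(u,v)=\sum_{B\in V}(T-v_B)\big(qb+\mathbf 1[u_B\le v_B]\,w_{BB}(u_B)\big)+\sum_{A\ne B}(T-v_B)\,\mathbf 1[u_A\le v_B]\,w_{AB}(u_A). \tag{3}$$

**From labels to a schedule.** Put $t_{A_0}=0$. Give team $A\in\mathcal A$ the offsets $(0,t_A,T)$ and team $B\in\mathcal B$ the offsets $(t_B,T)$. Early jobs take route $(1,1)$. Middle jobs released by $t_A$ take $(2,1)$ if $t_A\le t_B$, and $(2,2)$ otherwise. All other jobs take $(3,2)$. The capacities are respected because $1\le w_{AB}(t_A)\le b$.

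In the schedule given by Lemma 5(a), each round costs $\Phi-g(t,t)$. By (2), the first sum in (3) equals $|V|G$. An uncut edge contributes at least $2T(T-2)$ to the second sum, and a cut edge at least $T(T-2)$. Hence $g(t,t)\ge\Gamma$.

**From a schedule to labels.** Suppose that a schedule has cost at most $R\theta$. Then $0\le\theta\le\Phi$, and the schedule is confined because $R\theta<L$. Round every offset down to the set $\{0,1,2,T\}$. This map on positions is monotone, fixes the release dates and commutes with adding $p_1$ or $p_2$. It therefore preserves feasibility, and it does not increase the cost.

By Lemma 5(b), all but at most $3(m_1+m_2)$ rounds now follow a timetable. One of these rounds costs at most $\theta$, since

$$\big(R-3(m_1+m_2)\big)(\theta+1)>R\theta.$$

In its timetable, the jobs with offset $T$ force $u_A^3=v_B^2=T$. Put $u_A=u_A^2$ and $v_B=v_B^1$. If $v_B<T$, the first batch of $S_2$ in the slot of $(A,B)$ contains at most $b+\mathbf 1[u_A\le v_B]\,w_{AB}(u_A)$ jobs. Indeed, it can only contain jobs released by $u_A$, and if $u_A>v_B$ they all come from a single batch of $S_1$. So the round costs at least $\Phi-g(u,v)$, and $g(u,v)\ge\Gamma$.

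Consider a term of the first sum in (3). If $\mathbf 1[u_B\le v_B]\,w_{BB}(u_B)=0$, the term is at most $Tqb<G$. Otherwise it equals $(T-v_B)(qb+W_t)$ for some $t\in\Lambda_B$ with $t\le u_B\le v_B$. By (2), the term is therefore at most $G$, with equality only if $u_B=v_B\in\Lambda_B$.

These terms and $G$ are multiples of $\gamma$, whereas the second sum is at most $q^2T^2<\gamma$. As $\Gamma\ge|V|G$, every term equals $G$. Thus $t_B=u_B=v_B$ is an allowed label for every $B$.

If more than $\kappa$ edges were cut, the second sum would be at most

$$T^2(2|E|-\kappa-1)+q^2T<T(T-2)(2|E|-\kappa),$$

where we used $2|E|\le q^2$ and $T=4q^2$. This contradicts $g(u,v)\ge\Gamma$. ∎

## 6 Maximum Flow Time for Two Stages and Makespan for Three Stages

### 6.1 Colors as gaps in a timetable

It is NP-complete to decide whether a partial coloring of a bipartite graph extends to a proper coloring with colors $1,2,3$ (Kratochvíl 1993). The two sides of the graph will be our sets $\mathcal A$ and $\mathcal B$.

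We may assume that only vertices of $\mathcal B$ are precolored. A color at $A\in\mathcal A$ can be enforced by attaching two new vertices precolored with the other two colors. We add isolated, uncolored vertices $A^*\in\mathcal A$ and $B^*\in\mathcal B$, and further isolated vertices until $q_1$ and $q_2$ are coprime and at least 8.

Both reductions use rounds of three cycles, one per color, and $R=(m_1+m_2)L$. By Lemma 5(b), every confined schedule then has a round that follows a timetable. As $L$, $h_i$ and $b_i$ will be constants, all numbers are polynomially bounded.

Let $e_2=10$ and $e_3=20$. The value $e_1\in\{0,9\}$ is chosen later. For $i\in\{1,2,3\}$, we say that in a timetable

- $A$ has a *gap at $i$* if $u_A^i\le e_i$ and $u_A^{i+1}>10i$;
- $B$ has a *gap at $i$* if $v_B^i\le10i$ and, in case $i\le2$, also $v_B^{i+1}>10(i+1)$.

Gaps will be read as colors. In the other direction, let $\chi$ be a coloring with $\chi(A^*)=1$. Its *standard timetable* is

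$$u_A^1=e_1,\qquad u_A^{\ell+1}=10\ell+\mathbf 1[\chi(A)\le\ell]\quad(\ell=1,2,3),$$

$$v_B^\ell=10\ell+\mathbf 1[\chi(B)<\ell]\quad(\ell=1,2,3,4),$$

with the single exception $v_{B^*}^1=e_1$.

**Lemma 7.** *(a) If $u_A^1\le e_1$ and $u_A^4>30$, then $A$ has a gap. If $v_B^1\le10$, then $B$ has a gap.*

*(b) Consider a standard timetable and a job with release offset $e_i+1$ in a slot of $(A,B)$, where $B\ne B^*$. Unless $\chi(A)=\chi(B)=i$, the job can reach an offset of at most $10(i+1)$ at $S_2$. It can do so by route $(i,i)$, by route $(i+1,i)$, or, with $i\le2$, by route $(i+1,i+1)$.*

*Proof.* (a) For $A$, take the least $i$ with $u_A^{i+1}>10i$. For $B$, take the largest $i\le3$ with $v_B^i\le10i$.

(b) Note that $e_i+1\le10i\le u_A^{i+1}$. If $\chi(A)>i$ or $\chi(B)<i$, then $u_A^{i+1}\le v_B^i$, and we use $(i+1,i)$. If $\chi(A)<i$, then $u_A^i=e_i+1$, and we use $(i,i)$. If $\chi(B)>i$, then $v_B^{i+1}=10(i+1)$, and we use $(i+1,i+1)$. ∎

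### 6.2 Maximum flow time

**Theorem 8.** *Minimizing $F_{\max}$ in a PFFB with two stages and release dates is strongly NP-hard, even if $b_1=6$ and $b_2=5$.*

*Proof.* Let $e_1=0$, $h_1=h_2=4$ and $L=70$. In this proof we number the offsets of a slot $-19,\dots,50$. The *plain* pattern has groups $1,2,3,4$ of five jobs each, released at offsets $-9,10,20,31$. In cycle $i$ of a round, it is modified as follows for the pair $(A,B)$.

- *Guard slot*, if $B=B^*$. Group 1 is released at $-19$.
- *Test slot*, if $AB$ is an edge. One job of group $i$, the test job, is released at $e_i+1$. If $i\le2$, one job of group $i+1$ is deleted.
- *Fixing slot*, if $A=A^*$ and $B$ is precolored with $i$. Group $i$ is released at $10i-19$. If $i\le2$, one job of group $i+1$ and all jobs of group $i+2$ are released at $10(i+1)+1$.

Every pattern has at least $19>3b_1$ jobs. We ask whether $F_{\max}\le P+19$ is possible. Equivalently, the offset of each job at $S_2$ must meet a *deadline* equal to its release offset plus 19. The deadline of a test job is $10(i+1)$.

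**From a coloring to a schedule.** Take the standard timetable and send group $\ell$ along route $(\ell,\ell)$, with two exceptions. A test job is routed by Lemma 7(b). In a fixing slot, the delayed job of group $i+1$ takes route $(i+2,i+1)$, which is possible because $u_{A^*}^{i+2}=v_B^{i+1}=10(i+1)+1$.

A group $\ell\ge2$ released at $10(\ell-1)$ or later meets its deadline, since $v_B^\ell\le10\ell+1$. The other groups meet theirs because $v_B^1\le10$, because $v_{B^*}^1=0$, and because $v_B^i=10i$ in a fixing slot.

No batch of $S_1$ gains more than one job. A batch of $S_2$ gains a job only if a test job takes $(i+1,i+1)$, and the deleted job leaves room for it. Lemma 5(a) gives the schedule.

**From a schedule to a coloring.** A schedule that meets the deadlines is confined. Take a round that follows a timetable. The guard slots give $u_A^1\le0$ for all $A$. Groups 4 and 1 give $u_A^4\ge31$ and $v_B^1\le10$. By Lemma 7(a), every team has a gap.

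Suppose that $B$ is precolored with $i$. In its fixing slot, the $5i$ jobs of groups $1,\dots,i$ have deadlines of at most $10i$. They need $i$ batches at $S_2$, so $v_B^i\le10i$. If $i\le2$, then $5(3-i)+1$ jobs are released after $10(i+1)$. They need $4-i$ batches at $S_2$, so $v_B^{i+1}>10(i+1)$. Thus $B$ has a gap at $i$.

Color each vertex with one of its gaps, respecting the precoloring. Suppose that both ends of an edge $AB$ receive color $i$, and consider its test job in cycle $i$. This job is released after $u_A^i$, so its offset at $S_1$ is at least $u_A^{i+1}>10i\ge v_B^i$. At $S_2$ it therefore uses batch $i+1$ or a later one. If $i\le2$, it misses its deadline. If $i=3$, it shares batch 4 with all five jobs of group 4, which exceeds $b_2$. Hence the coloring is proper. ∎

### 6.3 Makespan

For the makespan, deadlines are supplied by a third stage that must never be idle.

**Theorem 9.** *Minimizing $C_{\max}$ in a PFFB with three stages and release dates is strongly NP-hard, even if $b_1=13$, $b_2=12$ and $m_3=b_3=p_3=1$.*

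*Proof.* Let $e_1=9$, $h_1=h_2=5$ and $L=53$. We number the five batches of a team $0,\dots,4$ and extend the standard timetable by $u_A^0=v_B^0=0$. Every pattern has $53>4b_1$ jobs, numbered $0,\dots,52$. The plain pattern is:

| group | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| jobs | 0–9 | 10–20 | 21–30 | 31–40 | 41–52 |
| release offset | 0 | 9 | 10 | 20 | 31 |

In cycle $i$, it is modified as follows for the pair $(A,B)$.

- *Guard slot*, if $B=B^*$. Job 9 is released at 9.
- *Test slot*, if $AB$ is an edge. Job $10(i+1)$ is released at $e_i+1$.
- *Banning slot*, if $A=A^*$ and $B$ is precolored with a color other than $i$. For all jobs numbered $10(i+1)$ or higher, release offsets below $10i+1$ are raised to $10i+1$.

We ask whether $C_{\max}\le P+n-1$ is possible.

**From a coloring to a schedule.** Job $d$ of each slot will have offset $d$ at $S_3$, so its offset at $S_2$ must be at most $d$. Take the standard timetable and send group $\ell$ along route $(\ell,\ell)$, with these exceptions:

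- In a guard slot, job 9 takes route $(1,1)$, where $u_A^1=v_{B^*}^1=9$.
- In a test slot, job $10(i+1)$ is routed by Lemma 7(b).
- In a banning slot we have $u_{A^*}^{i+1}=10i+1$. Job $10(i+1)$ takes $(i+1,i)$ if $\chi(B)<i$, and $(i+1,i+1)$ if $\chi(B)>i$.

These exceptional jobs are on time. So are all others, since $v_B^\ell$ is at most the smallest job number in group $\ell$. The groups have sizes $10,11,10,10,12$. Every batch gains at most one job, and batch 4 of $S_2$ gains none. Hence the capacities are respected.

**From a schedule to a coloring.** If $C_{\max}\le P+n-1$, the positions at $S_3$ are exactly $0,\dots,n-1$. Precisely $\sigma L$ jobs are released before slot $\sigma$, so they occupy the first $\sigma L$ of these positions. Every job therefore stays in its slot at all three stages. Take a round that follows a timetable.

In a slot of $(A,B)$, let $K_\ell$ be the number of jobs in batches $0,\dots,\ell$ of $S_2$. Since all offsets are occupied at $S_3$, we have

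$$v_B^0=0,\qquad K_\ell\ge v_B^{\ell+1}\quad(0\le\ell\le3). \tag{4}$$

The capacity $b_2=12$ gives $K_1\ge17$ and $K_3\ge41$.

By (4), $v_B^1$ is at most the number of jobs released at offset 0. Hence $v_B^1\le10$ for all $B$, and $v_{B^*}^1\le9$. In a guard slot, at least $17>b_1$ jobs thus have offset at most 9 at $S_1$. It follows that $u_A^1\le9$ for all $A$. Also $u_A^4\ge31$. Using Lemma 7(a), color every vertex with one of its gaps.

If $B$ has color $i$, then (4), or $K_3\ge41$ for $i=3$, shows that in every slot of $B$

$$\text{more than } 10(i+1) \text{ jobs have offset at most } 10i \text{ at } S_2. \tag{5}$$

A banning slot of cycle $i$ has only $10(i+1)$ jobs released by $10i$. So the precoloring is respected.

Now let $AB$ be an edge whose ends both have color $i$. Because of the gap of $A$, the jobs in (5) have offset at most $e_i$ at $S_1$. But the test slot of cycle $i$ has only $10(i+1)$ jobs released by $e_i$, a contradiction. So the coloring is proper. ∎

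Hertrich et al. (2022) compare their algorithms with the lower bounds

$$c^*_{ij}=\max\{c^*_{(i-1)j},\ c^*_{i(j-m_ib_i)}\}+p_i,$$

where jobs are indexed by release date, $c^*_{0j}=r_j$, and $c^*_{ij}=-\infty$ for $j\le0$.

**Corollary 10.** *For PFFBs with three stages and release dates, it is strongly NP-hard to decide whether the optimal makespan equals $c^*_{3n}$.*

*Proof.* The instances of Theorem 9 satisfy $j-53\le r_j\le j-1$. For $i=1,2$ and $j>m_ib_i$, the assumption $q_i\ge8$ gives $r_j-r_{j-m_ib_i}\ge60q_i-52\ge p_i$. By induction, $c^*_{2j}=r_j+p_1+p_2$, and then $c^*_{3j}=P+j-1$. So $c^*_{3n}$ is the threshold used in the reduction. ∎

## 7 One Machine per Stage

We now turn to PFBs without release dates. Every second machine will force the jobs into a fixed number of widely separated batches, and the sizes of these batches will store a solution.

We reduce from the NP-complete independent set problem (Garey and Johnson 1979). Let the graph have vertices $1,\dots,k-1$, where $k\ge4$, and let $\kappa\in\{1,\dots,k-1\}$ be the required size. Put

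$$M=k^2,\qquad H=M+2k,\qquad n=\sum_{c=0}^k(M+2c).$$

Then $kH<n$ and $H\le2(M-\kappa)$.

### 7.1 Gates and meters

A *row* is a nondecreasing function $f:\{0,\dots,H\}\to\{0,\dots,2k\}$ with $f(M-\kappa)=0$ and $f(H)=2k$. Given rows $f_1,\dots,f_T$, put $Z=2kT+1$ and $\Delta=3Z$.

We build a PFB from machines called *gates* and *meters*. Every gate has capacity $H$. The first machine is a gate with processing time $\Delta$. Then, for $t=1,\dots,T$ and for each $\beta$ with $f_t(\beta+1)>f_t(\beta)$, we append

- a meter with capacity $\beta$ and processing time $f_t(\beta+1)-f_t(\beta)$, and
- a gate, whose processing time is $\Delta+2t$ if it is the last gate of row $t$, and $\Delta$ otherwise.

Call a schedule *short* if $C_{\max}\le P+k\Delta+Z$.

In a short schedule, every gate has at most $k+1$ batches because $Z<\Delta$, and at least $k+1$ because $kH<n$. We call them *columns* $0,\dots,k$, in order of position. The position of column $c$ lies in $[c\Delta,c\Delta+Z]$. These intervals are disjoint, so a job never moves to a lower column.

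At the last gate of row $t$, let column $c$ have size $N_c(t)$ and position $c(\Delta+2t)+w_c(t)$. For $t=0$ we use the first gate. We call $w_c(t)$ the *lag*. Every short schedule satisfies

$$0\le w_0(t)\le\dots\le w_k(t)\quad\text{for all } t,\qquad w_k(T)\le1. \tag{6}$$

**Lemma 11.** *In a short schedule, $w_c(t)\ge w_c(t-1)-2c$. If no job leaves column $c$ during row $t$, then*

$$w_c(t)\ge w_c(t-1)+f_t\big(N_c(t-1)\big)-2c. \tag{7}$$

*Proof.* After row $t$, columns $0,\dots,c$ contain at least $n-(k-c)H>cH$ jobs. Before the row, these jobs were also in columns $0,\dots,c$, and at most $cH$ of them were in columns below $c$. So some job stays in column $c$, and the position of the column does not decrease. This is the first inequality.

Suppose that all $N=N_c(t-1)$ jobs stay. A meter with capacity $\beta<N$ needs at least two batches for them. Between the two adjacent gates, the position of the column therefore increases by at least $f_t(\beta+1)-f_t(\beta)$. These increments add up to $f_t(N)$. ∎

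**Lemma 12.** *For $t=0,\dots,T$, let $0<N_0(t)\le\dots\le N_k(t)\le H$ be sizes with sum $n$, each vector arising from the previous one by moving zero or more jobs to higher columns. If there are lags satisfying (6) and (7) for all $c$ and $t$, then a short schedule exists.*

*Proof.* Use the given sizes and lags at the first gate and at the last gate of each row. Jobs change columns only on entering the last gate of a row.

Suppose that a column of size $N$ has position $y$ at a gate, and that the next meter has capacity $\beta$ and processing time $a$. If $N\le\beta$, use one batch at position $y$. Otherwise use two batches, at $y$ and $y+a$. Two suffice because $2\beta\ge2(M-\kappa)\ge H$. If the next gate is not the last of its row, place the column there at $y$ or $y+a$, respectively.

A higher column advances at least as far as a lower one. Consecutive columns thus remain at least $\Delta\ge2a$ apart, and no batches overlap on a meter or an inner gate.

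At the last gate of the row, (7) says that the prescribed position of each column is at least the position reached by its previous jobs. Moving a job to a higher column only increases its position. By (6), the batches on this gate do not overlap and the schedule is short. ∎

### 7.2 The reduction

Let $\ell(N)=\max\{0,\lfloor(N-M)/2\rfloor\}$. We use four kinds of rows:

| row | $f(N)$ |
|---|---|
| balance | $\max\{0,N-M\}$ |
| cap | $2\ell(N)+2\cdot\mathbf 1[M-\kappa<N\le M+1]$ |
| probe $c$, for a vertex $c$ | $2\ell(N)+\mathbf 1[N=M+2c+1]$ |
| reset | $2\ell(N)-\mathbf 1[1\le\ell(N)\le k-1]$ |

Each of these functions is nondecreasing, vanishes at $M-\kappa$ and equals $2k$ at $H$.

A *check* starts with a cap row. Then, for each edge $cc'$ with $c<c'$, it contains the three rows probe $c$, probe $c'$ and reset. Let $Q$ be the total number of rows in $kn+1$ checks. Our PFB consists of

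$$R=k\big(n(k^2+1)+2kQ+2\big)$$

balance rows followed by $kn+1$ checks, so $T=R+Q$. The number of machines and all data are polynomially bounded in $k$.

**Theorem 13.** *If the number of stages is part of the input, minimizing any of $C_{\max}$, $\sum C_j$, $F_{\max}$ and $\sum F_j$ in a PFB is strongly NP-hard, even if all release dates are zero.*

*Proof.* We show that a short schedule exists exactly if the graph has an independent set of size $\kappa$.

**From an independent set to a schedule.** Let $I$ be independent with $|I|=\kappa$. For $t<R$, put $N_c(t)=M+2c$. For $t\ge R$, put

$$N_0(t)=M-\kappa,\qquad N_c(t)=M+2c+\mathbf 1[c\in I]\quad(c\ge1).$$

The term $f_t(N_c(t-1))-2c$ in (7) is then zero, with two exceptions. It is $1$ for a column $c\in I$ in the row probe $c$, and it is $-1$ for columns $1,\dots,k-1$ in a reset row.

Keep $w_0=0$ and $w_k=1$ throughout, and start the other lags at 0. In a row probe $c$ with $c\in I$, raise $w_c,\dots,w_{k-1}$ to 1. At the next reset, return them to 0. Since $I$ is independent, at most one of the two probes of an edge raises a lag. Thus (6) and (7) hold, and Lemma 12 gives a short schedule.

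**From a schedule to an independent set.** In a short schedule, call a row *static* if no job changes its column in it. Each job moves at most $k$ times, so at most $kn$ rows are not static.

We first show that $N_k(R)=H$. Otherwise $N_k(t)<H$ for all $t\le R$, since no job leaves column $k$. By Lemma 11, every static balance row then increases $\sum_{c<k}w_c$ by at least

$$\sum_{c<k}(N_c-M-2c)=H-N_k\ge1.$$

Any other row decreases this sum by at most $k^2$. Therefore

$$k\,w_k(R)\ge\sum_{c<k}w_c(R)\ge R-kn(k^2+1)=k(2kQ+2).$$

Each of the remaining $Q$ rows decreases $w_k$ by at most $2k$. This gives $w_k(T)\ge2$, contradicting (6).

Hence $N_k(t)=H$ for all $t\ge R$. By (7), $w_k$ does not decrease after row $R$. By (6), all lags lie in $[0,1]$ from then on.

One of the $kn+1$ checks has only static rows. Let $N_0,\dots,N_k$ be the column sizes during this check. For its cap row $f$, inequality (7) gives $f(N_c)\le2c+1$. Thus $N_0\le M-\kappa$, and $N_c\le M+2c+1$ for $c\ge1$. The sizes add up to $n$ and $N_k=M+2k$, so

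$$I=\{c\in\{1,\dots,k-1\}: N_c=M+2c+1\}$$

has at least $\kappa$ elements.

Suppose that $I$ contains both ends $c<c'$ of an edge. After the first probe of this edge, $w_{c'}\ge w_c\ge1$ by (6) and (7). After the second, $w_{c'}\ge2$, which is impossible. So $I$ is independent, and the theorem holds for $C_{\max}$.

**The other objectives.** Without release dates, $F_j=C_j$, so only $\sum C_j$ remains. Let $C=P+k\Delta+Z$, and append a machine with capacity $n$ and processing time $p'=nC+1$. If this machine processes more than one batch, then $\sum C_j\ge(n+1)p'>n(C+p')$. With a single batch, $\sum C_j\le n(C+p')$ is possible exactly if the original PFB has a short schedule. ∎

## 8 Conclusion

We have classified the offline PFFB problem with release dates by the number of stages, for each of the four objectives, when the numbers of machines are part of the input. The makespan becomes strongly NP-hard at three stages, and the other objectives at two. With arbitrarily many stages, hardness requires neither parallel machines nor release dates. The objective values in our reductions are polynomially bounded integers, so none of the hard cases has a fully polynomial approximation scheme unless P = NP.

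Two finer questions remain. First, our two-stage reductions use many machines at both stages, and we do not know the complexity when one of the two stages has a bounded number of machines. Second, Theorem 6 uses batch capacities that grow with the input. It would be interesting to know whether constant capacities suffice, as they do in Theorems 8 and 9.
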